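# A Smaller Piece of CAKE: Selection Consistency via Unnormalized Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

CAKE, the adaptive execution technique of Zhao and Marcus, chooses among equivalent implementations ("kernels") of a database operator by comparing locally weighted averages of past latencies. Their main theorem says that, with $n$ stored records, a wrong choice has probability $O(1/n)$ under bounded-variance noise and $e^{-\Omega(n)}$ under sub-Gaussian noise. Their proof relies on separate results about the limiting bias of the averages and the growth of the effective sample size. We give a short proof that needs neither. Once the common denominator is cancelled, an error forces a sum of independent variables with positive mean to be nonpositive. Both rates follow, with explicit constants, for every $n$, and with no density assumption.

## 1 Introduction

An execution engine that has several kernels for one operator must pick one for each batch of data, or *morsel*. CAKE [1] stores the latencies of all kernels on some earlier morsels, weights these records by their similarity to the current morsel, and prefers the kernel with the smallest weighted average. The Selection Consistency theorem [1, Theorem 1] says that this preference becomes correct as the history grows.

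The argument in [1] first establishes that the averages are accurate. It splits their error into bias and variance and obtains

$$
\Pr(\text{wrong choice})\le \frac{4\sigma^2}{(\Delta-\text{bias})^2\,N_{\rm eff}}, \tag{1}
$$

where $\Delta$ is the margin of the best kernel and $N_{\rm eff}$ is the effective sample size. The bias and $N_{\rm eff}$ are both ratios of sums over the history, so (1) is not yet a rate in $n$. The limit of the bias, the linear growth of $N_{\rm eff}$, and the sub-Gaussian case are deferred to an appendix [2].

Can we show that the choice is right without showing that the averages are accurate? There are two obstacles.

**Challenge 1: Random normalization.** Dividing by the total weight makes each term of an average depend on every record. However, all kernels share this denominator, so it has no effect on their order. We cancel it, as is customary for kernel classification rules [3]. Each record then casts an independent *vote*, and $N_{\rm eff}$ never appears.

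**Challenge 2: Distant records.** Records far from the current morsel may vote for the wrong kernel. We need only the sign of the expected vote, and one pointwise inequality shows that it is positive for small bandwidths. No limit is taken and no Gaussian integral is evaluated.

Our contributions are:

- A complete, elementary proof of both rates in the Selection Consistency theorem.
- A supplement, not needed for that proof, which recovers (1) and treats adaptively collected histories.

Section 2 fixes the model and Section 3 gives the whole proof. Section 4 examines the hypotheses, Section 5 covers earlier work, and Section 6 concludes.

## 2 System Model

**Kernel selection.** There are $m$ kernels and a fixed query context $q\in\mathbb R^d$. The history has $n$ records. Record $i$ consists of a context $x_i$ and, for each kernel $k$, a latency $y_{i,k}=f_k(x_i)+\varepsilon_{i,k}$. For a bandwidth $h>0$, CAKE computes

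$$
r_i=\|x_i-q\|,\qquad w_i=e^{-r_i^2/h^2},\qquad
\hat k\in\arg\min_k\frac{\sum_i w_i\,y_{i,k}}{\sum_i w_i}.
$$

It selects $\hat k$ if $N_{\rm eff}=(\sum_i w_i)^2/\sum_i w_i^2$ exceeds a threshold and a confidence test passes. Otherwise it makes no selection, runs all the kernels, and stores a new record. In both the bootstrap and the CLT variants, a suboptimal selection therefore requires a suboptimal $\hat k$. As in [1], we bound the probability of the latter event. Ties may be broken arbitrarily.

**Assumptions.** The first three assumptions are those of [1], with constants $L,\Delta,\sigma>0$.

- **(A1) Smoothness.** $|f_k(x)-f_k(q)|\le L\|x-q\|$ for every context $x$ and kernel $k$.
- **(A2) Margin.** Some kernel $k^*$ satisfies $f_k(q)-f_{k^*}(q)\ge\Delta$ for all $k\ne k^*$.
- **(A3) Noise.** Given $x_i$, each $\varepsilon_{i,k}$ has mean zero and variance at most $\sigma^2$. In the *sub-Gaussian case*, also $\mathbb E[e^{t\varepsilon_{i,k}}\mid x_i]\le e^{\sigma^2t^2/2}$ for all real $t$. The errors of different kernels on one record may be dependent.

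A rate in $n$ also needs a model of the history, which the main text of [1] leaves implicit. We use the standard one, and remove it in Section 4.1.

- **(A4) Sampling.** The records are independent and identically distributed. The law of the contexts is arbitrary.

**Notation.** We omit the index $i$ for a generic record, and put

$$
W=\mathbb E w,\qquad b=\frac{2L\,\mathbb E[wr]}{W},\qquad
V=\Delta^2+4L^2h^2+4\sigma^2,\qquad R=\frac{\Delta}{2L}.
$$

Here $nW$ is the expected total weight of the history. The ratio $\mathbb E[wr]/W$ is the mean distance to $q$ under the locally weighted distribution. Thus $b$ is the Lipschitz bias bound of [1], counted once for each of the two kernels being compared. Like (1), our bounds require the bias to be below the margin.

## 3 Selection Consistency

**Theorem 1 (Selection Consistency).** *Assume (A1)–(A4) and $b<\Delta$. For every $n\ge1$,*

$$
\Pr(\hat k\ne k^*)\le\frac{(m-1)\,V}{nW(\Delta-b)^2}.
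$$

*In the sub-Gaussian case,*

$$
\Pr(\hat k\ne k^*)\le(m-1)\exp\!\left(-\frac{nW(\Delta-b)^2}{8V}\right).
$$

*The condition $b<\Delta$ holds whenever $h<h_0:=2\,\mathbb E(R-r)_+$. In particular, it holds for all small $h$ if $q$ is in the support of the contexts.*

**Proof.** Write $\gamma=\Delta-b$.

**Votes.** Fix a competitor $k\ne k^*$ and define

$$
g_i=w_i(\Delta-2Lr_i),\qquad \xi_i=\varepsilon_{i,k}-\varepsilon_{i,k^*},\qquad Z_i=g_i+w_i\xi_i .
$$

By (A1) and (A2), $Z_i\le w_i(y_{i,k}-y_{i,k^*})$. Cancelling the denominator in the definition of $\hat k$ gives

$$
\hat k=k\quad\Longrightarrow\quad \sum_{i=1}^n Z_i\le0. \tag{2}
$$

We bound the probability of the event on the right. A union bound over $k$ then supplies the factor $m-1$.

Given $x$, the variable $\xi$ has mean zero and variance at most $4\sigma^2$. The votes $Z_i$ are therefore i.i.d. with mean $\mathbb Eg=W\gamma>0$. Since $w\le1$ and $wr^2\le h^2$,

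$$
g^2+4\sigma^2w^2\le w^2(\Delta^2+4L^2r^2+4\sigma^2)\le Vw. \tag{3}
$$

**Bounded variance.** By (3), $\mathbb EZ^2\le\mathbb E[g^2+4\sigma^2w^2]\le VW$. Chebyshev's inequality gives

$$
\Pr\Big(\sum_i Z_i\le0\Big)\le\frac{nVW}{(nW\gamma)^2}=\frac{V}{nW\gamma^2}.
$$

**Sub-Gaussian noise.** By Cauchy–Schwarz, $\mathbb E[e^{t\xi}\mid x]\le e^{2\sigma^2t^2}$ for all real $t$. Take $t=\gamma/(4V)$ and $s=t\sqrt{Vw}$. Then $s\le1/4$, because $\gamma\le\Delta\le\sqrt V$. By (3), $|tg|\le s$ and $2\sigma^2t^2w^2\le s^2/2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get

$$
\mathbb E[e^{-tZ}\mid x]\le e^{-tg+s^2/2}\le1-tg+\tfrac12s^2+\big(\tfrac98s\big)^2\le1-tg+2t^2Vw .
$$

Hence $\mathbb Ee^{-tZ}\le1-tW\gamma+2t^2VW=1-W\gamma^2/(8V)$. Markov's inequality gives

$$
\Pr\Big(\sum_i Z_i\le0\Big)\le\big(\mathbb Ee^{-tZ}\big)^n\le e^{-nW\gamma^2/(8V)}.
$$

**Small bandwidths.** For every $h>0$ and $r\ge0$,

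$$
g=2Lw(R-r)\ \ge\ Le^{-R^2/h^2}\big(2(R-r)_+-h\big). \tag{4}
$$

If $r\le R$, this holds because $w\ge e^{-R^2/h^2}$. If $r=R+z$ with $z>0$, it holds because $w\le e^{-R^2/h^2}e^{-z^2/h^2}$ and $e^{z^2/h^2}\ge1+z^2/h^2\ge2z/h$.

Taking expectations in (4) gives $W\gamma\ge Le^{-R^2/h^2}(h_0-h)$, which is positive for $h<h_0$. Finally, $h_0>0$ whenever $\Pr(r<R)>0$. ∎

## 4 Scope of the Guarantee

The proof is now complete. This section answers two questions about its hypotheses:

- What can be said when the history is not i.i.d.?
- Is a condition on the bandwidth necessary?

### 4.1 Other Histories

Implication (2) is deterministic, so it applies however the contexts were chosen.

**Proposition 2.** *Assume (A1) and (A2). Suppose that (A3) holds conditionally on $x_i$ and all earlier records, and let the contexts be otherwise arbitrary. Put $G=\sum_i g_i$ and $Q=\sum_i w_i^2$. For all constants $a,c>0$,*

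$$
\Pr(\hat k\ne k^*,\ G\ge a,\ Q\le c)\le(m-1)\,\frac{4\sigma^2c}{a^2}.
$$

*In the sub-Gaussian case, this probability is at most $(m-1)\,e^{-a^2/(8\sigma^2c)}$.*

**Proof.** Fix $k\ne k^*$. Let $v_i=w_i\mathbf 1\{w_1^2+\dots+w_i^2\le c\}$ and $M=\sum_i v_i\xi_i$. Then $\sum_i v_i^2\le c$. By (2), the event $\{\hat k=k,\ G\ge a,\ Q\le c\}$ implies $M\le-a$.

Each $v_i$ is determined by $x_1,\dots,x_i$, so the terms of $M$ are martingale differences. Thus $\mathbb EM^2\le4\sigma^2c$, and Chebyshev's inequality applies.

In the sub-Gaussian case, successive conditioning gives $\mathbb E\exp(-tM-2\sigma^2t^2\sum_i v_i^2)\le1$. Hence $\mathbb Ee^{-tM}\le e^{2\sigma^2t^2c}$, and we apply Markov's inequality with $t=a/(4\sigma^2c)$. In both cases, sum over $k$. ∎

**Fixed contexts.** Suppose that the empirical bias $\hat b=2L\sum_i w_ir_i/\sum_i w_i$ is below $\Delta$. Take $a=G$ and $c=Q$, so that $a^2/c=(\Delta-\hat b)^2N_{\rm eff}$. For each competitor this is exactly (1), together with its exponential counterpart.

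**Adaptive contexts.** CAKE decides whether to store a morsel before timing it, so Proposition 2 accommodates its exploration rule. Fix $p\in(0,1]$ and $h<pR$. Let $A$ be the event that at least $pn$ of the $n$ stored contexts lie within $R/2$ of $q$. On $A$, inequality (4) gives

$$
G\ge nLe^{-R^2/h^2}(pR-h),
$$

and $Q\le n$ always. So $\Pr(\{\hat k\ne k^*\}\cap A)$ is $O(1/n)$, or $e^{-\Omega(n)}$ in the sub-Gaussian case.

As in [1], $n$ counts stored records rather than processed morsels. We do not claim that exploration keeps the history growing near $q$.

### 4.2 Bandwidth

The threshold $h_0$ is only sufficient. The true boundary is set by the exact votes $Z'=w(y_k-y_{k^*})$. Assume (A1)–(A4). Since $2wr\le h$,

$$
\big|\mathbb E[Z'\mid x]\big|\le f_k(q)-f_{k^*}(q)+Lh .
$$

So $Z'$ has finite variance, and in the sub-Gaussian case $\phi(t)=\mathbb Ee^{-tZ'}$ is finite for all $t$.

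Suppose $\mathbb EZ'>0$ for every competitor. Chebyshev's inequality again gives $O(1/n)$. In the sub-Gaussian case, $\phi(0)=1$ and $\phi'(0)<0$, so $\phi(t)<1$ for some $t>0$, and Markov's inequality gives the exponential bound $\phi(t)^n$. If instead $\mathbb EZ'<0$ for some competitor, the law of large numbers gives $\Pr(\hat k\ne k^*)\to1$.

The second case can occur even without noise. Take $q=0$, $h=1$, $f_1(x)=2$ and $f_2(x)=3-2x$. Let $x=0$ with probability $1/4$ and $x=1$ otherwise. Kernel 1 is best at $q$, but $\mathbb EZ'=\frac14-\frac{3}{4e}<0$. The bandwidth condition therefore cannot be dropped.

## 5 Related Work

The closest work is that of Zhao and Marcus [1], to whom the algorithm, the theorem, and (A1)–(A3) are due. We know of no other proof of their theorem. We did not have access to the appendix [2], so our comparison is with the argument printed in [1] and the results it attributes to that appendix. We keep their use of smoothness, the margin, and Chebyshev's inequality. The difference is that we apply the tail bound to contexts and noise together, after cancelling the denominator. This removes both the limit theorem for the bias and the growth theorem for $N_{\rm eff}$.

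CAKE's weighted average is the Nadaraya–Watson estimator [4, 5]. Writing the associated decision as a comparison of unnormalized votes is classical; see Devroye, Györfi, and Lugosi [3, Chapter 10]. Our exponential estimate is the usual Bernstein–Chernoff calculation [6]. Glynn and Juneja [7] treat false selection as a large-deviation event in a setting without contexts. Proposition 2 uses the standard device of stopping a martingale when its variance budget runs out, as in Freedman [8]. None of these tools is new. Our contribution is to combine them, through (3) and (4), into a direct proof for CAKE.

Audibert and Tsybakov [9, Proposition 3.7] prove exponential rates for plug-in classifiers with a small fixed bandwidth. They work with binary labels and a density bounded above and below, and they go through a deviation bound for local polynomial estimators. Murali, Rojas, and Baumann [10] bound the bias and the sampling error of a Nadaraya–Watson classifier separately, in terms that involve the random total weight. Both works control the estimates themselves, which is more than selection requires.

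## 6 Conclusion

CAKE's preference between two kernels is the sign of a sum of votes, one for each stored record. For a small enough bandwidth the expected vote favors the best kernel, and the inequalities of Chebyshev and Markov give the two rates of the Selection Consistency theorem. A natural next step is to find conditions under which CAKE's own exploration supplies the local coverage used in Section 4.1.
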